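# General Quadratic Problems on Random Polyhedra: An Exact Algorithm and a Hardness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average cost of maximizing an indefinite quadratic function over a polyhedron given by m inequalities in n variables. The hyperplanes are fixed in general position and rotated at random, and the feasible set is a uniformly chosen cell. For m ≥ n^{3/2} we give a randomized algorithm which, with exponentially small error probability, solves the problem exactly in polynomial average time in the sense of Levin. This holds for every rational objective, whatever its rank, signature or condition number. For m = n we show that no such algorithm exists, unless worst-case lattice approximation problems have polynomial-time quantum algorithms. With high probability the hard instances have a single Karush–Kuhn–Tucker point, which can be computed and certified as a local solution in polynomial time. What is hard is to certify that it is a global solution.

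**Key words.** Average-case complexity, copositivity, global optimization, indefinite quadratic problems, sign-invariant model.

## 1. Introduction

Maximizing a quadratic function over a polyhedron is NP-hard even if the Hessian has only one positive eigenvalue [19]. It is also hard to check local optimality [18] and to find a local solution [2]. Bomze and Danninger [5] gave a finite and exact method for the general problem, based on a characterization of global solutions by copositivity conditions. They closed with two remarks. Referring to Borgwardt's analysis of the simplex method [6], they suggested that the average cost of global optimization might be moderate. They also concluded that checking global optimality is essentially as hard as checking local optimality, and no harder.

We examine both remarks in a model that combines the two classical symmetries from the probabilistic analysis of linear programming. The constraints are invariant under rotations, as in [6]. The direction of each inequality is random, as in [1, 12, 21], and we condition on feasibility. Apart from this, the hyperplanes need only be in general position, and the objective is arbitrary. Data are rational, and running times are counted in bit operations.

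The answer depends on the number of constraints. If m ≥ n^{3/2}, a randomized algorithm with exponentially small error probability solves the problem exactly in polynomial average time. If m = n, there is a fixed objective for which checking global optimality is, on average, as hard as worst-case lattice problems under quantum reductions. On the same instances the solution is easy to find, and its local optimality is easy to check. So the worst-case equivalence of the two checks does not carry over to this distribution.

Earlier positive results for random nonconvex problems rely on special structure. Kelner and Nikolova [14] treat randomly rotated quasi-concave minimization problems of constant rank. Random problems over the simplex with independent matrix entries have sparse solutions [10], and the exactness of semidefinite relaxations has been studied for such problems [9] and for random quadratic constraints [8]. The approximation scheme of Vavasis [23] needs a fixed number of nonconvex directions. I know of no earlier exact method that is polynomial on average for objectives of arbitrary signature.

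On the negative side, Bandeira, Kunisky and Wein [3, 4] give evidence, from low-degree polynomials and semidefinite relaxations, that bounds on random constrained quadratic forms are hard to certify. A worst-case separation between finding local and global solutions, for one nonconvex direction, is given in [15].

Three ideas are borrowed. The first is the counting principle of sign-invariant linear programming: a basis is optimal for only one choice of signs [1, 12, 21]. The second is the Wills functional, with its Gaussian representation [24] and its relation to covering numbers [17]. The third is to produce labels correlated with a ramp function from samples of the continuous learning with errors problem [7], as Diakonikolas, Kane and Ren do for regression [11].

The paper is organized as follows. Section 2 specifies the model and states the two theorems. Section 3 presents the algorithm and bounds its cost by a Gaussian integral. Section 4 averages this integral. The difficulty peculiar to indefinite objectives arises there, because the Hessian can be nearly singular on a face. Section 5 treats the case m = n.

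## 2. Random Cells and the Main Results

Consider the problem

$$g(x)=\tfrac12x^TQx+c^Tx\to\max!\quad\text{subject to}\quad x\in M_\sigma, \tag{2.1}$$

where Q is a symmetric n × n matrix, σ ∈ {−1, 1}^m, and

$$M_\sigma=\{x\in\mathbb R^n:\sigma_i\ell_i(x)\le0,\ 1\le i\le m\},\qquad \ell_i(x)=a_i^Tx-b_i. \tag{2.2}$$

We always assume m ≥ n and *general position*: any n of the $a_i$ are linearly independent, and no n + 1 of the hyperplanes have a common point. Then exactly $\sum_{k\le n}\binom mk$ of the sets $M_\sigma$ are nonempty. We call them the *cells*.

In the *random cell model* we fix arbitrary rational data $Q,c,a_i^0,b_i$ in general position, of total encoding length $L_0$. We draw U from the Haar measure on the orthogonal group and put $a_i=Ua_i^0$. Then we choose a cell uniformly at random. Every distribution of constraints in general position that is invariant under rotations and sign changes becomes a mixture of such models, with real data, after conditioning on feasibility. Independent standard normal coefficients are an example.

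To keep the input rational, U is replaced by a rational orthogonal matrix $\tilde U$ with

$$\|\tilde U-U\|\le 2^{-L_0^{C_0}}, \tag{2.3}$$

where $C_0$ is a sufficiently large absolute constant. Any polynomial-time rule that computes $\tilde U$ from the leading digits of U will do, for instance rounding the vectors in a Householder factorization. The input length is then at most some L = poly($L_0$). Here poly(·) denotes a quantity bounded by a fixed polynomial. We count drawing a normal deviate to polynomially many digits as a polynomial-time operation (cf. [13]).

THEOREM 1. *There are absolute constants ε, C > 0 and a randomized algorithm with the following properties.*

(a) *On every feasible rational instance of* (2.1) *in general position, the algorithm stops. With probability at least $1-2^{-m}$ it returns an exact global solution or correctly reports that g is unbounded from above.*

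(b) *In the random cell model with m ≥ 7n, its running time T satisfies*

$$\mathbb E\,T^{\varepsilon}\le L_0^C\exp(Cn^3/m^2). \tag{2.4}$$

For m ≥ n^{3/2} the right-hand side is polynomial, which is polynomial average time in Levin's sense. In particular, the time exceeds poly($L_0$, 1/δ) with probability at most δ. The conditions n^{3/2} ≤ m < 7n leave only finitely many pairs (m, n), and there the enumeration of faces included in the algorithm takes polynomial time.

By an *optimality test* we mean a randomized polynomial-time algorithm that receives an instance of (2.1) and a point, and accepts with probability at most 1/3 whenever the point is not a global solution. The test *succeeds* on an instance if it accepts some global solution with probability at least 2/3.

THEOREM 2. *Consider the random cell model with m = n, the coordinate hyperplanes, and the objective*

$$g(x)=x_1^2+\dots+x_d^2-\left(\tfrac12+d^{-2}\right)|x|^2+2x_{d+1},\qquad d=\lfloor n^{1/7}\rfloor. \tag{2.5}$$

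(a) *With probability $1-n^{-\omega(1)}$ the problem has exactly one Karush–Kuhn–Tucker point, this point is the global solution, and a deterministic polynomial-time algorithm computes it and verifies that it is a strict local solution.*

(b) *Suppose that some optimality test succeeds with probability at least 1/poly(n) for all large n. Then the lattice problems GapSVP and SIVP can be approximated within polynomial factors, in the worst case, in quantum polynomial time. The same follows if an algorithm with property* (a) *of Theorem 1 has polynomial average time on these instances.*

## 3. Searching among Nearly Optimal Points

In this section the instance is fixed, and only the algorithm is random. We may assume Q ≠ 0. We use the following known facts.

- Concave quadratic maximization over a polyhedron can be done exactly in polynomial time [16].
- If (2.1) is bounded, it has a solution of size poly(L). If it is unbounded, it has feasible points of polynomial size with value above any prescribed number of polynomial size [22].
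- A rational number of size poly(L) can be recovered by continued fractions from an approximation with error $2^{-\mathrm{poly}(L)}$ [20].

By the second fact, it suffices to maximize g over the polytope

$$P=P_\sigma=\{x\in M_\sigma:|\ell_j(x)|\le R^j,\ 1\le j\le n\}, \tag{3.1}$$

where $R=2^{\mathrm{poly}(L)}$ is large and does not depend on σ. The optimal value $g^*$ over P reveals whether (2.1) is unbounded. If it is not, a maximizer over P solves (2.1). Fix a maximizer $x^*$ over P of size poly(L).

Let $|Q|=(Q^2)^{1/2}$ and define the rational matrix

$$H=\tfrac52\sum_s sQ^2(Q^2+s^2I)^{-1}.$$

Here s runs through poly(L) consecutive powers of two whose range contains all nonzero eigenvalues of |Q|. For such an eigenvalue λ, one term $s\lambda^2/(\lambda^2+s^2)$ is at least 2λ/5, and every term is at most min{s, λ²/s}. Hence

$$|Q|\preceq H\preceq10|Q|. \tag{3.2}$$

Write $H=B^TB$, where B has p = rank Q rows. Distances between feasible points will be measured by $\|x\|_H=|Bx|$.

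The cost of the algorithm is governed by

$$D(y)=\min_{x\in P}\{g^*-g(x)+|Bx-y|^2\},\qquad W(s)=\Big(\frac{\pi s^2}{2}\Big)^{-p/2}\int_{\mathbb R^p}e^{-2D(y)/s^2}\,dy. \tag{3.3}$$

Let ξ be standard normal in $\mathbb R^p$. For z ∈ P put

$$\Psi(z,s,\xi)=\max_{x\in P}\{g(x)-g^*+s\,\xi^TB(x-z)-\|x-z\|_H^2\}.$$

Expanding the square gives $D(Bz+s\xi/2)=s^2|\xi|^2/4-\Psi(z,s,\xi)$. Therefore, for every z,

$$W(s)=\mathbb E\,e^{2\Psi(z,s,\xi)/s^2}\qquad\text{and}\qquad\Psi(z,s,\xi)\le s^2|\xi|^2/4. \tag{3.4}$$

Taking $z=x^*$ shows that W(s) ≥ 1.

The algorithm keeps a radius ρ, a list $\mathcal L$ of feasible points, and the best value v among the candidates found so far. It solves subproblems

$$g(x)-v+s\,\xi^TB(x-z)-\mu\|x-z\|_H^2\to\max!\quad\text{subject to}\quad x\in P \tag{3.5}$$

with μ ∈ {1, 2} and a fresh ξ each time. These are concave by (3.2), and we denote them by SUB(z, s, μ). Put $K=2^{13}$. The affine part of the objective in (3.5) is rounded to poly(L) digits, so that the objective changes by at most ρ²/(2K) on P. Thus every subproblem has size poly(L). Finally, J = poly(L) is a sufficiently large number of repetitions.

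`REFINE`($\mathcal L$, v, ρ)

1. For each z ∈ $\mathcal L$, try s = ρ, ρ/2, ρ/4, … in turn, solving J independent copies of SUB(z, s, 1). Let $s_z$ be the first s for which at least 80% of the optimal values are at most 3ρ², or for which s ≤ ρ/(2√n).
2. For each z ∈ $\mathcal L$, solve $J\cdot2^{24K^2\rho^2/s_z^2}$ independent copies of SUB(z, $s_z$/K, 2). Call the maximizers *candidates*, and update v.
3. Replace ρ by ρ/2. Discard all candidates with $g<v-2^{-8}\rho^2$. Let the new list be a maximal subset of the remaining candidates with pairwise distances at least ρ/2. Return.

`RANDGLOBAL`

1. Form P and H. Let $\mathcal L$ consist of one vertex z of P, and put v = g(z). Choose a power of two $\rho=2^{\mathrm{poly}(L)}$ so large that
$$\min_{z\in\mathcal L}\|z-x^*\|_H\le\rho\qquad\text{and}\qquad g^*-v\le\rho^2. \tag{3.6}$$
2. Repeat `REFINE` until $\rho\le2^{-\mathrm{poly}(L)}$ is small enough for step 3.
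3. For each z ∈ $\mathcal L$, round Qz by continued fractions to a vector q, using the a priori bound on the size of $Qx^*$. Maximize g over {x ∈ P : Qx = q}, on which g is affine. Return the best point obtained.

Since $|Q(z-x^*)|^2\le\|Q\|\,\|z-x^*\|_H^2$, step 3 finds a global solution if (3.6) still holds at the end.

In parallel we enumerate the faces of P and look for a stationary point of g in each, stopping as soon as either method has finished. This caps the running time at $2^{2m}\mathrm{poly}(L)$.

LEMMA 3. *Suppose that $\|z-x^*\|_H\le\rho$ and that $\Psi(z,s,\xi)\le4\rho^2$ with probability at least 3/4. Then the point X computed by* SUB(z, s/K, 2) *satisfies*

$$e(X):=g^*-g(X)+2\|X-x^*\|_H^2\le2^{-10}\rho^2 \tag{3.7}$$

*with probability at least $\frac1{16}\exp(-16K^2\rho^2/s^2)$.*

*Proof.* The point X maximizes $g(x)-2|Bx-y|^2$ over P up to an error ρ²/K, where $y=Bz+s\xi/(4K)$. Let Y be the set of all y for which every such approximate maximizer satisfies (3.7).

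First consider $y^*=Bx^*+s\xi/(4K)$ in place of y. Let X be an approximate maximizer for $y^*$, and put $\Delta=B(X-x^*)$ and $\delta=B(x^*-z)$. Comparing X with $x^*$ gives $s\,\xi^T\Delta\ge Ke(X)-\rho^2$. Consequently

$$\Psi(z,s,\xi)\ge g(X)-g^*+s\,\xi^T(\Delta+\delta)-|\Delta+\delta|^2\ge(K-1)e(X)-3\rho^2+s\,\xi^T\delta.$$

With probability at least 1/4 we have both Ψ ≤ 4ρ² and $\xi^T\delta\ge0$. In that case $e(X)\le7\rho^2/(K-1)\le2^{-10}\rho^2$. Hence $\Pr(y^*\in Y)\ge1/4$.

The vectors y and $y^*$ are normal with covariance $(s/4K)^2I$, and their means differ by δ, where |δ| ≤ ρ. The Cauchy–Schwarz inequality, applied to the density ratio, yields

$$\Pr(y^*\in Y)^2\le\Pr(y\in Y)\exp(16K^2\rho^2/s^2).\qquad\square$$

LEMMA 4. *Let $z_1,\dots,z_N\in P$ have pairwise distances at least ρ/2 and satisfy $g(z_i)\ge g^*-2^{-7}\rho^2$. Let s be the largest power of two with $s^2\le\rho^2/(8\log2N)$. Then $N\le8W(s)^2$.*

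*Proof.* Divide $\mathbb R^p$ into the Voronoi regions of the points $Bz_i$. The normal distribution with mean $Bz_i$ and covariance $(s^2/4)I$ has mass at most $N\exp(-\rho^2/(8s^2))\le1/2$ outside the i-th region. Moreover $D(y)\le2^{-7}\rho^2+|y-Bz_i|^2$ and $\rho^2/s^2\le32\log2N$. Summing over the regions gives

$$W(s)\ge\frac N2\exp(-2^{-6}\rho^2/s^2)\ge\frac N2(2N)^{-1/2}.\qquad\square$$

Comparison of volumes shows that every list has at most $2^{\mathrm{poly}(L)}$ elements. Hence all values of s needed in step 1 of `REFINE` or in Lemma 4 belong to a set $\mathcal S$ of poly(L) powers of two that depends only on L. Put $W_*=\sum_{s\in\mathcal S}W(s)$.

THEOREM 5. *With probability at least $1-2^{-m}$,* `RANDGLOBAL` *returns a global solution over P within $\mathrm{poly}(L)\,W_*^{C_1}$ steps, where $C_1\ge2$ is an absolute constant.*

*Proof.* At most $2^{\mathrm{poly}(L)}$ frequencies are observed in step 1 of `REFINE`. If J is large, Hoeffding's inequality shows that all of them are within 0.05 of their expectations, except with probability $2^{-m-1}$. Assume this, and suppose that (3.6) holds at the start of a round.

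The exact value of SUB(z, s, 1) is $\Psi+g^*-v$, and rounding changes it by less than ρ². Therefore

$$\Psi\le\rho^2\ \Longrightarrow\ \text{computed value}\le3\rho^2\ \Longrightarrow\ \Psi\le4\rho^2.$$

By (3.4) and Markov's inequality,

$$\Pr(\Psi>\rho^2)\le\min\{W(s)e^{-2\rho^2/s^2},\ ns^2/(4\rho^2)\}. \tag{3.8}$$

So under either stopping rule, $s_z$ satisfies the probability hypothesis of Lemma 3. Apply that lemma to a list element within distance ρ of $x^*$. Except with probability $e^{-J/16}$, some candidate satisfies (3.7).

In terms of the halved radius, this candidate has value at least $g^*-2^{-8}\rho^2$ and distance at most ρ/2 from $x^*$. It is not discarded, and some member of the new list is within ρ/2 of it. Thus (3.6) is restored. There are poly(L) rounds, so the total failure probability is at most $2^{-m}$ for large J.

It remains to bound the work. All members of the new list have value at least $g^*-2^{-7}\rho^2$, so Lemma 4 gives $|\mathcal L|\le8W_*^2$. If $s_z<\rho$, then $2s_z$ was rejected, and (3.8) gives $W(2s_z)\exp(-\rho^2/(2s_z^2))>0.15$. Hence $\rho^2/s_z^2\le2\log(7W_*)$, which also holds if $s_z=\rho$. The number of subproblems is therefore at most poly(L) times a fixed power of $W_*$. □

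This proves part (a) of Theorem 1.

## 4. Averaging over Signs and Rotations

We first describe the faces of the polytopes (3.1). A *label of dimension k* consists of a set I of n − k indices and numbers $\beta_i\in\{0,R^i,-R^i\}$ for i ∈ I, with $\beta_i=0$ for i > n. It defines the flat

$$E=\{x:\ell_i(x)=\beta_i\text{ for all }i\in I\}.$$

Let j be the largest index with $\beta_j\ne0$, or j = 0 if there is none. Call the label *admissible* if at most k elements of {1, …, j} are missing from I. The admissible labels depend only on m and n.

LEMMA 6. *Let R be sufficiently large. The binding constraints of every k-dimensional face of every $P_\sigma$ form an admissible label of dimension k. If m ≥ 7n, there are at most $4(4n/m)^k\binom mn$ such labels.*

*Proof.* By general position, any n + 1 of the functions $\ell_i$ satisfy an identity $\sum\alpha_i\ell_i=\alpha_0$ in which all coefficients, including $\alpha_0$, are nonzero and of size poly(L). For large R this identity cannot hold if every $\ell_i$ takes a value in $\{0,\pm R^i\}$. So at most n constraints bind at any point, and their normals are independent.

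Now consider a vertex whose label has j > 0. For l ∉ I, the identity for I ∪ {l} gives $|\ell_l|>R^{j-1}$ at this vertex. By (3.1) this excludes l < j, so {1, …, j} ⊆ I. The label of a k-dimensional face arises from that of one of its vertices by dropping k indices. It is therefore admissible.

Put r = n/(m − n + 1). Then r ≤ min{1/6, 2n/m} and $\binom m{n-l}\le r^l\binom mn$. Count labels according to the number a of elements of {1, …, j} in I and the number i missing from I. The total is at most

$$\sum_{i=0}^k\sum_{a\ge0}\binom{a+i}i3^ar^{k+a}\binom mn\le r^k\binom mn\sum_{i=0}^k2^{i+1}\le4(2r)^k\binom mn.\qquad\square$$

For a flat or subspace E of dimension k, let the columns of V be an orthonormal basis of its direction space. Define

$$\Delta(E)=|\det V^TQV|,\qquad\kappa(E)=\frac{\det V^T|Q|V}{\Delta(E)}\ge1.$$

Both equal 1 if k = 0. We write $W_\sigma$ for the integral (3.3) belonging to $P_\sigma$.

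LEMMA 7. *Suppose that Δ(E) > 0 for all admissible flats of dimension at most p. Then for every s > 0,*

$$\sum_{\text{cells }\sigma}W_\sigma(s)\le\sum_{k=0}^p30^k\sum_{\substack{E\text{ admissible}\\\dim E=k}}\kappa(E). \tag{4.1}$$

*Proof.* On each of these flats B is injective. Hence $g(x)-|Bx-y|^2$ is strictly concave on E and has a unique maximizer $x_E(y)$ there. The gradient at this point has the form $\sum_{i\in I}\lambda_i(y)a_i$. Both $x_E$ and the $\lambda_i$ are affine in (y, c).

Adding $ta_i$ to c, for i ∈ I, leaves $x_E$ unchanged and adds t to $\lambda_i$. So if c avoids finitely many hyperplanes, all multipliers on all these flats are nonzero for almost every y. The left-hand side of (4.1) is continuous in c, and we may assume that this is the case.

Fix such a y and a cell σ. Take a maximizer x of $g(x)-|Bx-y|^2$ over $P_\sigma$. Since ker B = ker Q, the function g is affine on $P_\sigma\cap(x+\ker B)$, and we may take x to be a vertex of this polytope. Then B is injective on the face of $P_\sigma$ that has x in its relative interior. The flat E of this face is admissible, has dimension at most p, and satisfies $x=x_E(y)$. In particular,

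$$D_\sigma(y)\ge|Bx_E(y)-y|^2.$$

The pair (E, y) determines σ. Indeed, if $\ell_i(x)\ne0$, then $\sigma_i=-\operatorname{sign}\ell_i(x)$. If $\ell_i(x)=0$, then i ∈ I, and the Karush–Kuhn–Tucker conditions give $\sigma_i=\operatorname{sign}\lambda_i(y)$. Consequently, for almost every y,

$$\sum_\sigma e^{-2D_\sigma(y)/s^2}\le\sum_Ee^{-2|Bx_E(y)-y|^2/s^2}. \tag{4.2}$$

Choose a basis V of the direction space of E such that O = BV has orthonormal columns. The eigenvalues $q_1,\dots,q_k$ of $S=V^TQV$ lie in [−1, 1]. The affine map $y\mapsto Bx_E(y)-y$ has derivative $2O(2I-S)^{-1}O^T-I$, whose eigenvalues are the numbers $q_i/(2-q_i)$ and, with multiplicity p − k, the number −1. So the normalized integral of the corresponding term in (4.2) equals

$$\prod_i\frac{2-q_i}{|q_i|}\le3^k\,\frac{\det V^THV}{|\det V^TQV|}\le30^k\kappa(E),$$

by (3.2). □

For indefinite Q the expectation of κ over rotations can be infinite, so a truncation is needed. A separate logarithmic loss for each of the k eigenvalues would be too expensive. The next lemma shows that the total loss is polynomial, with an exponent independent of k.

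LEMMA 8. *Let the nonzero eigenvalues $\lambda_1,\dots,\lambda_p$ of |Q| lie in $[2^{-b},2^b]$. Let F be a uniformly random subspace of dimension k, where 1 ≤ k ≤ p, and let 0 < t, δ < 1. Then*

(a) $\Delta(F)\ge(t^32^{-b}/n^2)^n$ *with probability at least* 1 − 3nt;

(b) $\mathbb E[\kappa(F);\,\Delta(F)\ge\delta]\le\mathrm{poly}(n,b,\log\tfrac1\delta)\,\big(10\sqrt{n/k}\big)^k$.

*Proof.* We may assume that Q is diagonal, with its nonzero entries first. Represent F as the range of an n × k standard normal matrix G; it is independent of $G^TG$. Put

$$S=G^TQG,\qquad A=G^T|Q|G.$$

Then $\Delta(F)=|\det S|/\det G^TG$ and $\kappa(F)=\det A/|\det S|$.

(a) By the Cauchy–Binet formula, det S has degree at most two in each entry of G and total degree 2k. The coefficient of $G_{11}^2\cdots G_{kk}^2$ is $\pm\lambda_1\cdots\lambda_k$. A quadratic in one normal variable with leading coefficient α has modulus at least |α|t², except with probability 2t. Applying this k times gives $|\det S|\ge(t^22^{-b})^k$, except with probability 2kt. Also $\det G^TG\le(\operatorname{tr}G^TG)^k\le(n^2/t)^k$, except with probability t.

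(b) In this part, poly means a polynomial in n, b and log(1/δ). With probability at least 1/2, independently of F, the eigenvalues of $G^TG$ lie between 1/poly(n) and poly(n). If also Δ(F) ≥ δ, then the singular values of S lie in $[2^{-N},2^N]$ for some integer N = poly. Call the latter event $\mathcal B$.

Computing the volume of {v : |Sv| ≤ 1} in polar coordinates shows that 1/|det S| is the mean of $|Sv|^{-k}$ over unit vectors v. The distribution of G, the number det A and the event $\mathcal B$ are unchanged when G is multiplied on the right by an orthogonal matrix. Hence

$$\mathbb E[\kappa;\Delta\ge\delta]\le2\,\mathbb E\big[\det A\,|Se_1|^{-k};\mathcal B\big]\le2\sum_h(2/h)^k\,\mathbb E\big[\det A;\,|Se_1|\le h\big],$$

where h runs through the powers of two in $[2^{-N},2^N]$. For $u=\sqrt k/h$ we shall prove

$$\mathbb E\big[\det A\;e^{-u^2|Se_1|^2/2}\big]\le\mathrm{poly}\cdot(3\sqrt n/u)^k. \tag{4.3}$$

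The exponential is at least $e^{-k/2}$ when $|Se_1|\le h$, and $3\sqrt e<5$. So (4.3) implies the assertion.

Write G = (γ, G′), where G′ has j = k − 1 columns. Then $Se_1=(\gamma^TQ\gamma,\ G'^TQ\gamma)$, and Fischer's inequality gives

$$\det A\le\gamma^T|Q|\gamma\cdot\det G'^T|Q|G'.$$

Given γ, the factor $\exp(-u^2|G'^TQ\gamma|^2/2)$ turns the columns of G′ into independent centered normal vectors with a common covariance Σ ⪯ I. The total mass of the reweighted measure is

$$w(\gamma)=(1+u^2|Q\gamma|^2)^{-j/2}.$$

Let $\epsilon_j$ be the j-th elementary symmetric function of $\lambda_1,\dots,\lambda_p$. By Cauchy–Binet and $|Q|^{1/2}\Sigma|Q|^{1/2}\preceq|Q|$, the mean of $\det G'^T|Q|G'$ under the new distribution is at most $j!\,\epsilon_j$.

Let X and Y be the contributions of the positive and negative eigenvalues of Q to $\gamma^T|Q|\gamma$. The left-hand side of (4.3) is then at most

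$$j!\,\epsilon_j\,\mathbb E[f(X,Y)\,w(\gamma)],\qquad f(X,Y)=(X+Y)e^{-u^2(X-Y)^2/2}. \tag{4.4}$$

Substitute $\sqrt\theta\,\gamma_i$ for $\gamma_i$ in the coordinates with positive eigenvalue, where 1 ≤ θ ≤ 1 + 1/n. The Jacobian is at most $\sqrt e$, and neither w nor the normal density increases. Thus

$$\mathbb E[f(X,Y)\,w]\le\sqrt e\;\mathbb E[f(\theta X,Y)\,w].$$

Since θX + Y ≤ 4X + |θX − Y|, we have

$$n\int_1^{1+1/n}f(\theta X,Y)\,d\theta\le\frac{4\sqrt{2\pi}\,n+1}u.$$

Averaging over θ therefore bounds (4.4) by

$$(20n/u)\,j!\,\epsilon_j\,\mathbb Ew. \tag{4.5}$$

This settles the case j = 0.

For j ≥ 1, put $Z=u\sum_i\lambda_i|\gamma_i|/\sqrt n\le u|Q\gamma|$. Then

$$w\le2^{j/2}(1+Z)^{-j}=\frac{2^{j/2}}{(j-1)!}\int_0^\infty t^{j-1}e^{-t}e^{-tZ}\,dt.$$

The density of $|\gamma_i|$ is at most 1, so $\mathbb Ee^{-a|\gamma_i|}\le(1-e^{-a})/a\le(1+a/2)^{-1}$ for a > 0. It follows that

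$$\mathbb Ee^{-tZ}\le\prod_i\Big(1+\frac{tu\lambda_i}{2\sqrt n}\Big)^{-1}\le\min\{1,(t_0/t)^j\},\qquad t_0^j=\frac{(2\sqrt n/u)^j}{\epsilon_j}.$$

Splitting the integral at $t_0$, we obtain

$$j!\,\epsilon_j\,\mathbb Ew\le j\,(3\sqrt n/u)^j\,(2+|\log t_0|).$$

As $|\log t_0|\le\mathrm{poly}$, this and (4.5) prove (4.3). □

*Proof of Theorem 1(b).* The direction space of the flat with index set I is $\tilde UF_I$, where $F_I$ is the orthogonal complement of $\{a_i^0:i\in I\}$. There are at most $2^m$ subspaces $F_I$, and each $UF_I$ is uniformly distributed.

By Lemma 8(a) there is $\delta=2^{-\mathrm{poly}(L_0)}$, independent of $C_0$, such that with probability at least $1-2^{-m}$ we have $\Delta(UF_I)\ge\delta$ for all $F_I$ of dimension at most p. Call this event $\mathcal G$. If $C_0$ in (2.3) is large, replacing U by $\tilde U$ changes the numerator and denominator of κ by at most δ/3. On $\mathcal G$ we therefore have

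$$\kappa(\tilde UF_I)\le2\kappa(UF_I).$$

There are at least $\binom mn$ cells. Lemmas 6, 7 and 8(b) now give

$$\mathbb E[W_*;\mathcal G]\le\mathrm{poly}(L_0)\Big[1+\sum_{k=1}^n\Big(\frac{1200\,n^{3/2}}{m\sqrt k}\Big)^k\Big]\le\mathrm{poly}(L_0)\exp(Cn^3/m^2),$$

because $(a/\sqrt k)^k\le\exp(a^2/(2e))$.

Take $\varepsilon=1/C_1$ and apply Theorem 5. The exceptional events have total probability at most $2^{1-m}$, and on them $T\le2^{2m}\mathrm{poly}(L)$. Since ε ≤ 1/2, they contribute only poly(L) to $\mathbb ET^\varepsilon$. This proves (2.4). □

## 5. Checking Global Optimality with Few Constraints

We turn to Theorem 2. Put $\eta=d^{-2}$ and θ = 1/2 + η. The cell is {x : Ox ≥ 0}, where $O=-\operatorname{diag}(\sigma)\tilde U^T$ is orthogonal and the signs are independent and uniform. Let V consist of the first d columns of O, and let u be the next column. In the variables w = Ox the problem reads

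$$|V^Tw|^2-\theta|w|^2+2u^Tw\to\max!\quad\text{subject to}\quad w\ge0. \tag{5.1}$$

We write $(\cdot)_+$ for the coordinatewise positive part. The Karush–Kuhn–Tucker conditions say that $\theta w=(VV^Tw+u)_+$. Through $\tau=V^Tw$, their solutions correspond bijectively to the fixed points of

$$\Phi(\tau)=\theta^{-1}V^T(V\tau+u)_+.$$

*Proof of Theorem 2(a).* Write the rows of (V, u) as $\sigma_jr_j^T$. The vectors $r_j\in\mathbb R^{d+1}$ depend only on $\tilde U$, and $\sum_jr_jr_j^T=I$. With probability $1-n^{-\omega(1)}$,

$$|r_j|^2\le8d(\log n)^2/n\ \text{ for all }j,\quad\text{and any }d+1\text{ of the }r_j\text{ are independent}. \tag{5.2}$$

The first statement is the usual tail bound for entries of a Haar matrix. For the second, obtain the relevant columns by orthonormalizing a normal matrix. Applying the small-ball bound to successive pivots and taking a union bound shows that all maximal minors are at least $n^{-O(d^2)}$ in modulus. By (2.3), both statements survive rounding.

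Condition on $\tilde U$. The hyperplanes $r_j^\perp$ cut $\mathbb R^{d+1}$ into at most $n^{d+1}$ open cones. On one such cone let $\zeta_j$ be the sign of $r_j^Ty$, and put $S=\{j:\sigma_j\zeta_j=1\}$. Then

$$\sum_{j\in S}r_jr_j^T=\tfrac12I+\tfrac12\sum_j\sigma_j\zeta_jr_jr_j^T.$$

For a unit vector v we have $\sum_j(r_j^Tv)^4\le\max_j|r_j|^2$. Hoeffding's inequality and $n\ge d^7$ give

$$\Pr\Big(\Big|\sum_j\sigma_j\zeta_j(r_j^Tv)^2\Big|>\frac\eta2\Big)\le2\exp\Big(-\frac{d^2}{64(\log n)^2}\Big).$$

Take a union bound over the cones and over a 1/4-net of the sphere with at most $9^{d+1}$ points. With probability $1-n^{-\omega(1)}$, all the sets S satisfy

$$\Big\|\sum_{j\in S}r_jr_j^T\Big\|\le\frac12+\frac\eta2. \tag{5.3}$$

By (5.3) and continuity, $|(V\tau)_+|^2\le(\frac12+\frac\eta2)|\tau|^2$ for all τ. For w ≥ 0 we have $w^TV\tau\le|w|\,|(V\tau)_+|$, and so $|V^Tw|^2\le(\frac12+\frac\eta2)|w|^2$. The objective in (5.1) is therefore at most $-\frac\eta2|w|^2+2|w|$, and a global solution exists.

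The map Φ is continuous and piecewise affine. By (5.3), its pieces have derivatives of norm at most $(\frac12+\frac\eta2)/\theta\le1-\frac\eta2$. So Φ is a contraction. Hence there is exactly one Karush–Kuhn–Tucker point, and it is the global solution. The fixed point $\bar\tau$ solves a nonsingular rational linear system and has size poly(L). It is found by poly(L) iterations of Φ with rounding, followed by continued fractions.

Let $\bar S=\{j:(V\bar\tau+u)_j\ge0\}$ be the set of coordinates with zero multiplier. By (5.2), it exceeds the set S of a neighboring open cone by at most d indices. These add less than η/2 to the norm in (5.3). Thus the principal submatrix of $VV^T-\theta I$ on $\bar S$ is negative definite. This is a second-order sufficient condition for a strict local solution, and it can be verified in polynomial time. □

For part (b) we use the theorem of Bruna, Regev, Song and Tang [7], with their parameters β = 1/2 and γ = 2√d. After rescaling, it reads as follows. Put $\omega=\sqrt{8\pi d}$. Consider polynomially many independent samples (a, z), where a is standard normal in $\mathbb R^d$ and one of two hypotheses holds:

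- (H0) z is uniform modulo 1 and independent of a.
- (H1) $z=\omega\,a^Ts/(2\pi)+e$ modulo 1. Here s is a uniformly random unit vector common to all samples, and e is independent centered normal noise of variance 1/(8π).

If a polynomial-time algorithm distinguishes (H0) from (H1) with inverse polynomial advantage, then GapSVP and SIVP in dimension d can be approximated within polynomial factors in quantum polynomial time.

*Proof of Theorem 2(b).* Take $n=d^7$ samples $(a_j,z_j)$. Draw independent signs $\chi_j$ with conditional mean $-\sin2\pi z_j$, and let G have rows $\chi_ja_j^T$. Complete $V_0=G(G^TG)^{-1/2}$ uniformly at random to an orthogonal matrix $O_0$. Draw fresh uniform signs σ, put $U^T=-\operatorname{diag}(\sigma)O_0$, round U to $\tilde U$, and form the instance (5.1). Then $\|V-V_0\|\le2^{-n}$. Polynomially many digits of the samples suffice for this computation, except with exponentially small probability.

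Under (H0) the matrix G is standard normal. So $O_0$ is Haar distributed, and the instance follows the random cell model.

Under (H1), put $t=a^Ts$. Then $\mathbb E[\chi\mid a]=-e^{-\pi/4}\sin\omega t$. Let φ be the standard normal density. From $(\chi t)_+^2=\frac12(t^2+\chi t|t|)$ and repeated integration by parts, we get

$$\mathbb E(\chi t)_+^2=\frac12-e^{-\pi/4}\int_0^\infty t^2\varphi(t)\sin\omega t\,dt=\frac12+\frac{2e^{-\pi/4}\varphi(0)}{\omega^3}+O(\omega^{-4}).$$

The excess over 1/2 is of order $d^{-3/2}$.

Put $w=(Gs)_+$. By Bernstein's inequality, $|w|^2/n$ and $|Gs|^2/n$ are within $d^{-2}$ of their means, except with probability $e^{-\Omega(d^3)}$. Since Gs lies in the range of $V_0$, it follows that

$$\frac{|V_0^Tw|^2}{|w|^2}\ge\frac{(w^TGs)^2}{|Gs|^2|w|^2}=\frac{|w|^2}{|Gs|^2}\ge\frac12+\Omega(d^{-3/2}). \tag{5.4}$$

For large d this gives $|V^Tw|^2\ge(\theta+\eta)|w|^2$. The objective is then unbounded along the feasible ray through w, so no point is a global solution.

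Now suppose that an optimality test succeeds with probability at least 1/poly(n). Run the algorithm from part (a) for its allotted time, and reject if it produces no point. Otherwise apply the test n times to the point and take a majority vote. Under (H0) we accept with probability at least $1/\mathrm{poly}(n)-n^{-\omega(1)}$. Under (H1) we accept with probability $n^{-\omega(1)}$. This distinguishes the two hypotheses, and the first assertion follows from [7].

Finally, take an algorithm with property (a) of Theorem 1 and polynomial average time. Stop it after a suitable polynomial number of steps. Accept a feasible point if the algorithm has returned a solution with the same objective value. This is an optimality test, and by Markov's inequality it succeeds on at least half of the instances. □

The method of [5] begins by testing whether −Q is copositive on the recession cone of the feasible set. The proof shows that for the objective (2.5) this first test is already hard on average.

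The hardness does not depend on allowing unbounded feasible sets. Add the constraint $\sum_jw_j\le n^2$ to (5.1), so that the feasible set becomes a simplex. Under (H0) the solution has norm at most 4/η and remains optimal. Under (H1), the point of norm n on the ray in (5.4) is feasible and better than every point of norm at most 4/η. So the same reduction applies, once points of larger norm are rejected.

Some limits of these results should be noted. The exponent $C_1$ is very large, and `RANDGLOBAL` is not meant for computation. Theorem 1 needs the random signs, so it does not cover the original model of [6], in which the origin is always feasible. It remains open where between m = n and m = n^{3/2} polynomial average time begins, and whether the random rotation can be dispensed with.
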